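# The Accuracy–Robustness Tradeoff under Sparse Attacks on Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known tradeoff between accuracy and robustness on relational data is proved for an attacker that rewrites every non-decisive attribute of a tuple. We determine when it persists if each attribute is exposed only with a small probability $q$. The attributes may follow a bounded-degree Markov random field with conditional probabilities bounded away from zero. The label may act on them nonlinearly, with strength at most $\varepsilon$ per attribute.

We prove a dichotomy. If the class of fields is *coupling independent*, then $q=O(\varepsilon)$ already forces a tradeoff on every classifier, however many attributes there are, and we give the optimal tradeoff curve. Otherwise no fixed multiple of $\varepsilon$ suffices, and accuracy and robustness can both approach 1. For Ising dependence, the boundary is exactly the tree uniqueness threshold. For independent attributes, the critical exposure is exactly $1-e^{-2\varepsilon}$. The main step is an attack that turns one class distribution exactly into the other while writing only to a sparse random set of cells.

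## 1 INTRODUCTION

A classifier can gain accuracy by combining many weakly informative attributes, and an attacker can exploit this. Tsipras et al. [16] proved such a tradeoff for independent Gaussian features. The paper *Data Enhancing for Machine Learning* [1] carried it over to relations. Its Theorem 1 states that a classifier of accuracy $1-\eta$ has robustness

$$\mathrm{rob}\le(1-\lambda)(1-\eta)+\lambda\,\frac{p'\eta}{1-p},\qquad p'=p+v_d-2v_dp. \tag{1}$$

Here $\lambda$ is the fraction of attacked tuples. A decisive attribute equals the label with probability $p$ and is attacked with probability $v_d$.

The attacker model of [1] reaches each attribute with some probability, which reflects how rarely that attribute is inspected. The proof of (1) sets this probability to 1 for all non-decisive attributes, so that the attacker can redraw them from the opposite class. With less access, the outcome depends on the data.

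**Example 1:** Take 501 Boolean attributes that independently agree with the label with probability 0.55. Their majority is correct about 99% of the time. Expose each with probability $2/11$, and flip those exposed attributes that agree with the label. The agreement rate drops to 0.45, so the tuple is distributed exactly as a clean tuple of the other class.

Now store each attribute in many near-identical columns. Given the other columns, any one of them says very little about the label. Yet the attacker reaches only a minority of each group, and a vote within each group undoes the attack. □

Three questions arise.

*(1) Exposure.* How much access does an attacker need to force the tradeoff?

*(2) Dependence.* Which correlations among attributes preserve it?

*(3) Optimality.* What is the best bound that can replace (1)?

**Contributions & Organization.** We answer these questions for bounded-degree Markov random fields.

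*(1) A dichotomy (Section 2).* Exposure $O(\varepsilon)$ forces the tradeoff throughout a class of fields if and only if the class is coupling independent. The resulting bound implies (1). Both its curve and the order $\varepsilon$ are optimal.

*(2) Forging (Section 3).* We construct an attack that reproduces the law of the opposite class exactly, including all its correlations.

*(3) Exact thresholds (Section 4).* We compute the critical interaction strength for Ising attributes and the critical exposure for independent attributes.

Section 5 covers earlier work and Section 6 lists open problems. The results are theoretical, and full proofs are in Appendices A–C.

## 2 PROBLEM AND TRADEOFF

We fix the model (Section 2.1) and state the main theorem (Section 2.2).

### 2.1 Accuracy and Robustness

**Preliminaries.**

*Datasets.* A tuple $(z,x,\bar x,y)$ has four parts.

- The label $y$ is uniform on $\{0,1\}$.
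- The *decisive attribute* $z\in\{0,1\}$ equals $y$ with probability $p\in[1/2,1)$, independently of $(x,\bar x,y)$.
- The *weak attributes* $x\in\Omega=\prod_{i\in V}\Omega_i$ have law $P_y$. Here $k=|V|$ and $2\le|\Omega_i|<\infty$.
- The remaining attributes $\bar x$, if any, have an arbitrary conditional law given $(x,y)$.

*Attacker model.* In an attacked tuple, $z$ is *exposed* with probability $v_d$, each weak attribute with probability $q$, and $\bar x$ always. Exposures are independent of each other and of the tuple. The attacker sees the labeled tuple and the exposed set. It may overwrite each exposed cell or leave it alone. The data and exposure probabilities used in the proof of (1) are the case $V=\emptyset$.

**Accuracy.** A classifier $\mathcal M$ is any map, possibly randomized, from $(z,x,\bar x)$ to $\{0,1\}$. This covers every model fine-tuned on enhanced training data as in [1]. Its accuracy $\mathrm{acc}$ is its probability of being correct on a clean tuple.

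**Robustness.** Let $\mathrm{acc}_{\rm poi}$ be the infimum, over attackers, of the accuracy on an attacked tuple. When a random $\lambda$-fraction of the tuples is attacked, the robustness is

$$\mathrm{rob}=(1-\lambda)\,\mathrm{acc}+\lambda\,\mathrm{acc}_{\rm poi}.$$

Bound (1) also has to be read in this worst-case sense, since it can fail for an attacker that does nothing.

**Dependence.** Fix $\Delta\ge1$ and $b\in(0,1/2]$. A *$(\Delta,b)$-field* is a distribution $\mu$ on $\Omega$ such that

- $\mu$ is a product of positive factors on the cliques of a graph $G$ on $V$ with maximum degree at most $\Delta$; and
- $\mu(x_i\mid x_{V\setminus i})\ge b$ for all $i$ and $x$.

A *pinning* $\tau$ assigns values to a set $R\subseteq V$, and $\mu^\tau$ denotes the conditional law. Viewed on the free attributes $V\setminus R$, it is again a $(\Delta,b)$-field.

Let $W(\nu,\nu')$ be the least expected Hamming distance over couplings of $\nu$ and $\nu'$. Viewing pinned laws on all of $\Omega$, put

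$$C(\mu)=\max\{W(\mu^\tau,\mu^{\tau'}):\ \tau,\tau'\text{ pin the same set and differ in one attribute}\}.$$

Pinning does not increase $C(\mu)$.

A *class* $\mathcal F$ is a set of $(\Delta,b)$-fields that is closed under pinning and independent products and contains a field with $k\ge1$. Put $C(\mathcal F)=\sup_{\mu\in\mathcal F}C(\mu)\in[1,\infty]$. The class is *coupling independent* [4, 5, 6] if $C(\mathcal F)<\infty$.

**Signal strength.** Write $\mathrm{Lip}_U(f)$ for the largest change in $f$ caused by changing one attribute in $U$, and let $\mathrm{Lip}=\mathrm{Lip}_V$. An *$\varepsilon$-instance over $\mathcal F$* is a data distribution as above with

$$P_y\propto e^{\varphi_y}\mu,\qquad \mu\in\mathcal F,\qquad \mathrm{Lip}(\varphi_y)\le\varepsilon\quad(y=0,1).$$

The functions $\varphi_y$ need not be additive or respect $G$. For instance, let $x\sim\mu$ and let the labels be balanced. If the log-odds $L(x)$ of the label satisfy $\mathrm{Lip}(L)\le\varepsilon$, we get an $\varepsilon$-instance with $\varphi_y=\ln\Pr[y\mid x]$.

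### 2.2 The Dichotomy

Put $s=\max\{p(1-v_d),\,1-p\}$. Let $F:[0,1]\to[0,1]$ be the piecewise linear function through

$$(0,0),\qquad(1-p,\ s),\qquad\big(\tfrac12,\ \max\{s,\tfrac12\}\big),\qquad\big(1,\ \max\{s,\tfrac12\}\big).$$

**Theorem 1:** *Let $\mathcal F$ be a class of $(\Delta,b)$-fields, and let $C=C(\mathcal F)$.*

*(a) If $C<\infty$, there is a constant $K=K(\Delta,b,C)$ with the following property. On every $\varepsilon$-instance over $\mathcal F$ with $q\ge\min\{1,K\varepsilon\}$, every classifier of accuracy $1-\eta$ has $\mathrm{acc}_{\rm poi}\le F(\eta)$. Hence*

$$\mathrm{rob}\le(1-\lambda)(1-\eta)+\lambda F(\eta). \tag{2}$$

*(b) The curve $F$ is optimal. Fix $K'>0$, $\eta\in[0,1]$ and $\delta>0$. For all small enough $\varepsilon>0$, some $\varepsilon$-instance over $\mathcal F$ has a deterministic classifier with $\mathrm{acc}\ge1-\eta-\delta$ and $\mathrm{acc}_{\rm poi}\ge F(\eta)-\delta$ at $q=K'\varepsilon$.*

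*(c) Fix $0<K'<bC/2$ and $\delta>0$. For all small enough $\varepsilon>0$, some $\varepsilon$-instance over $\mathcal F$ has a deterministic classifier with $\mathrm{acc}\ge1-\delta$ and $\mathrm{acc}_{\rm poi}\ge1-\delta$ at $q=K'\varepsilon$. If $C=\infty$, this holds for every $K'>0$.* □

The theorem improves on (1) in three ways.

(1) *The attacker needs far less access.* The constant $K$ does not depend on $k$. Signal strength of order $k^{-1/2}$ is enough for high accuracy, by a majority vote as in Example 1. At that strength the attacker needs $O(\sqrt k)$ weak cells in expectation, at positions it does not choose. The proof of (1) uses all $k$.

(2) *The hypotheses are necessary.* By part (c), coupling independence cannot be dropped, and exposure $o(\varepsilon)$ suffices for no class.

(3) *The curve is lower.* We have $F(\eta)\le s\eta/(1-p)\le p'\eta/(1-p)$, because $p'-p(1-v_d)=(1-p)v_d$ and $p'-(1-p)=(2p-1)(1-v_d)$. The second inequality is strict when $\eta>0$, $p>1/2$ and $0<v_d<1$. The smaller slope comes from letting the attacker skip flips of $z$ that would help the classifier. If every exposed $z$ must be flipped, as in [1], our proof gives (1) itself at exposure $\min\{1,K\varepsilon\}$.

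**Proof sketch:** By Theorem 2 below, the attacker can give the non-decisive attributes the law of either class. It can therefore reverse their evidence, erase it, or mix the two, and these attacks give the pieces of $F$. For (b), a few rarely exposed attributes select among three simple classifiers. For (c), Kantorovich duality turns a large coupling distance into a weak signal that moves the marginal of one attribute by more than $2q$. A vote over independent copies of that attribute is then accurate and robust. □

**Example 2:** Let $p=0.9$ and $v_d=0.5$. At $\eta=0.1$, bound (1) allows accuracy 0.5 on attacked tuples, while $F(\eta)=0.45$. At $\eta=0.2$ it allows accuracy 1, while $F(\eta)=0.4625$. □

Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $p,\ v_d$ | agreement and exposure probabilities of the decisive attribute |
| $q,\ \varepsilon$ | exposure probability and signal strength of a weak attribute |
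| $\mu,\ \Delta,\ b$ | field, degree bound, lower bound on conditional probabilities |
| $C$ | coupling independence constant |
| $F$ | optimal bound on the accuracy on attacked tuples |

Table 1: Notations

## 3 FORGING THE OTHER CLASS

**Problem.** Let $x\sim P$. Let $S\subseteq V$ be independent of $x$ and contain each $i$ independently with probability $q_i$. We say that *$P$ can be forged into $Q$ at exposure $(q_i)$* if some randomized map $(x,S)\mapsto x'$ has $x'=x$ outside $S$ and $x'\sim Q$. This property is preserved when exposures increase, since extra exposures can be discarded at random.

**Theorem 2:** *Let $\mu$ be a $(\Delta,b)$-field with $C(\mu)\le C$, where $1\le C<\infty$. Put*

$$N=(\Delta+1)^{\lceil4C\rceil},\quad m=\lceil2C\ln(2\Delta^2/b)\rceil,\quad K_1=2^{m+1},\quad K=\max\{16N^2,\,32NK_1\}.$$

*If $P_y\propto e^{\varphi_y}\mu$ with $\mathrm{Lip}(\varphi_y)\le\varepsilon$ for $y=0,1$, then each of $P_0,P_1$ can be forged into the other at exposure $\min\{1,K\varepsilon\}$.* □

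**Naive approach.** A coupling of $P_0$ and $P_1$ with few disagreements is not enough, because the disagreements must lie in a set drawn independently of the tuple. Nor can we simply apply coupling independence along the path $e^{t\varphi_y}\mu$. These laws may have interactions of all orders and need not belong to the class.

**Our approach.** We move from $P_y$ to $\mu$, and then from $\mu$ to $P_{1-y}$.

**Proof sketch:** Let $h=P_y/\mu$. We interpolate by $h_t(x)=\mathbb E_R\,\mathbb E_\mu[h\mid x_R]$, where $R$ contains each attribute independently with probability $t$. The derivative $\partial_th_t$ is a weighted sum of *additive* functions, each centered under a pinning of the *untilted* field $\mu$.

Coupling independence is then used twice. It shows that these additive functions are $O(\varepsilon)$-Lipschitz. It also splits each of them into bounded pieces, one per attribute, such that a piece can be realized by changing that attribute alone. The result is a Markov process with laws $h_t\mu$ in which each attribute jumps at rate $O(\varepsilon)$ in every state. Independent Poisson clocks can drive this process, and the clocks that ring form $S$. □

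## 4 EXACT THRESHOLDS

Fix $\Delta\ge3$, $\beta>0$ and $\Gamma\ge\Delta\beta$. Let $\mathcal I$ consist of the Ising models

$$\mu(x)\propto\exp\Big(\sum_{ij\in E(G)}J_{ij}x_ix_j+\sum_i\omega_ix_i\Big),\qquad x\in\{-1,1\}^V,$$

on graphs of maximum degree at most $\Delta$, with $|J_{ij}|\le\beta$ and $|\omega_i|+\sum_j|J_{ij}|\le\Gamma$. It is a class of $(\Delta,b)$-fields with $b=1/(1+e^{2\Gamma})$.

**Theorem 3:** *(a) If $(\Delta-1)\tanh\beta<1$, then Theorem 1(a) applies to $\mathcal I$, with*

$$C(\mathcal I)=\frac{1+\tanh\beta}{1-(\Delta-1)\tanh\beta}.$$

*If $(\Delta-1)\tanh\beta\ge1$, then $C(\mathcal I)=\infty$, and Theorem 1(c) applies for every $K'$.*

*(b) Let $\mu$ be any positive product distribution on finite domains. Let $P_y\propto e^{\varphi_y}\mu$ with $\mathrm{Lip}_{\{i\}}(\varphi_y)\le\varepsilon_i$ for all $i$ and $y$. If each attribute $i$ is exposed with probability $q_i\ge1-e^{-2\varepsilon_i}$, then $\mathrm{acc}_{\rm poi}\le F(\eta)$ for every classifier of accuracy $1-\eta$. For every $\varepsilon>0$ and $q<1-e^{-2\varepsilon}$, this conclusion fails on some such instance with $\varepsilon_i=\varepsilon$ and $q_i=q$ for all $i$.* □

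**Proof sketch:** A recursive coupling bounds $C(\mathcal I)$ from above, and regular trees match the bound. For product distributions, the attacker can remove one tilt and insert the other, one attribute at a time. Rare Boolean attributes show that the exposure cannot be reduced. □

## 5 RELATED WORK

**Accuracy and robustness.** The closest results are (1) and its predecessor in [16]. Our first attack in Appendix A follows their calculation, in which an attacked tuple is read as a clean tuple of the other class. Optimal robust classifiers and tradeoffs for Gaussian classes appear in [9], and [3] expresses optimal robustness through optimal transport. Bahmani [2] derives a general tradeoff from the local sharpness of a predictor. Recent work treats the geometric accuracy of robust classifiers [18] and nonparametric minimax tradeoffs [20]. These papers let the attacker choose any perturbation within a neighborhood of the input.

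**Sparse and random attacks.** Random exposure appears as $p$-tampering [13] and as memoryless ingress contamination of independent samples [14]. The mixture step in Theorem 3(b) goes back to Huber's contamination model [11]. Delgosha et al. [8] find a threshold near $\sqrt k$ attacker-chosen cells under independent noise. Hopkins and Li [10] study randomly exposed leaves of a broadcast tree, and construct an attacker that simulates a misspecified model.

**Spin systems.** Coupling independence was formalized by Chen and Zhang [6]. It implies rapid mixing [4], deterministic approximate counting [5] and zero-freeness [19]. Its validity for two-spin systems in the uniqueness regime is known [4]. Appendix C includes a short proof for the Ising case, in the style of Weitz's recursion [17].

We borrow three further ideas. The choice of a sphere with few disagreements is from [5]. The breaking of a sparse random set into small components is used in [7]. Building a transport along an interpolation goes back to Moser [15] and, for the heat flow, to Kim and Milman [12].

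To our knowledge, three things are new here: (1) the exact transport of Theorem 2, supported on an independent sparse set and valid for arbitrary Lipschitz tilts; (2) the equivalence of the tradeoff at exposure $O(\varepsilon)$ with coupling independence; and (3) the optimal curve and thresholds for the tradeoff in this model.

## 6 CONCLUSION

The tradeoff of [1] does not require control of all non-decisive attributes. Random access proportional to their signal strength is enough, exactly when the class of dependencies is coupling independent. In that case no enhancement of the training data can beat (2).

Several questions remain open. Our upper bound on the critical ratio $q/\varepsilon$ is exponential in $C$, while the lower bound is linear. We do not claim that the forging attack runs in polynomial time. Hard integrity constraints and dependency graphs of unbounded degree are not covered.

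## A PROOF OF THEOREM 1

**Part (a).** This follows from Theorem 2, proved in Appendix B, and the next lemma.

**Lemma 1:** *If each of $P_0,P_1$ can be forged into the other at the given exposure, then every classifier of accuracy $1-\eta$ has $\mathrm{acc}_{\rm poi}\le F(\eta)$.*

**Proof:** The attacker has two operations, which use independent randomness.

- It can give $(x,\bar x)$ the law of class $1-y$, by forging $x$ and then redrawing $\bar x$ from its conditional law in that class.
- It can produce a decisive value $z'$ that agrees with $y$ with any prescribed probability $a\in[p(1-v_d),p]$, independently of $y$. To do so, it flips an exposed $z=y$ with a suitable probability.

Let $e_1$ and $e_2$ be the clean error probabilities given $z=y$ and $z\ne y$, respectively. Then $\eta=pe_1+(1-p)e_2$.

*Reversing.* Give $(x,\bar x)$ the law of class $1-y$. If $z'=y$, the result is distributed as a clean tuple with the uniform label $1-y$ and a disagreeing decisive attribute. The classifier outputs $y$ exactly when it errs on that tuple, which has probability $e_2$. If $z'\ne y$, the corresponding probability is $e_1$. The accuracy under attack is therefore

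$$ae_2+(1-a)e_1. \tag{3}$$

If $a\ge1-p$, then $(1-a)(1-p)\le ap$, so (3) is at most $a\eta/(1-p)$. Taking $a=s$ gives $\mathrm{acc}_{\rm poi}\le s\eta/(1-p)$. Flipping every exposed $z$ instead gives $a=p'$ and bound (1).

*Erasing.* Give $(x,\bar x)$ the law of class 0, whatever $y$ is. The input of the classifier is then independent of the event $z'=y$. If $c$ is the probability that it outputs $z'$, its accuracy is

$$ac+(1-a)(1-c). \tag{4}$$

Taking $a=\max\{s,1/2\}$ gives $\mathrm{acc}_{\rm poi}\le\max\{s,1/2\}$.

*Mixing.* Suppose $s<1/2$, and put $\gamma=(1/2-s)/(p-1/2)\in(0,1]$. Then $s=\gamma(1-p)+(1-\gamma)/2$. So an agreement indicator of mean $s$ is a mixture of two modes, with weights $\gamma$ and $1-\gamma$ and means $1-p$ and $1/2$.

Produce $z'$ with $a=s$, and draw the mode from its conditional law given the indicator of $z'=y$. Reverse in the first mode and erase in the second. In the first mode (3) equals $\eta$, and in the second (4) equals $1/2$. Hence $\mathrm{acc}_{\rm poi}\le\gamma\eta+(1-\gamma)/2$. This line passes through $(1-p,s)$ and $(1/2,1/2)$.

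Every linear piece of $F$ lies on one of these three bounds. □

**Part (b).** There are weights $w_1,w_2,w_3\ge0$ with sum 1 such that

$$w_2(1-p)+w_3/2\le\eta,\qquad w_2\,p(1-v_d)+w_3/2\ge F(\eta). \tag{5}$$

By linear interpolation, it is enough to check this at the points that define $F$.

- At $\eta=0$, take $w_1=1$.
- At $\eta=1-p$, take $w_2=1$ if $s=p(1-v_d)$. Otherwise take $w_2=0$ and $w_3=2(1-p)$.
- At $\eta\in\{1/2,1\}$, take $w_2=1$ if $s>1/2$, and $w_3=1$ otherwise.

By pinning, $\mathcal F$ contains a one-attribute field $\nu$. Fix a value $a$ of that attribute. Take $\mu=\nu^{\otimes(n_0+n)}$, $\varphi_0=0$ and $\varphi_1=\varepsilon\,|\{i:x_i=a\}|$.

Call the first $n_0$ attributes the *seed*. Each seed value has $\mu$-probability at most $(1-b)^{n_0}$. For large $n_0$, the seed values can thus be split into three sets whose probabilities are as close to $w_1,w_2,w_3$ as we wish. Fix such an $n_0$ and split. As $\varepsilon\to0$, the law of the seed in either class tends to $\nu^{\otimes n_0}$. The probability that any seed attribute is exposed is at most $n_0K'\varepsilon$, which tends to 0.

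The classifier acts according to the set that contains the seed. On the first set, it compares the frequency of $a$ in the other $n$ attributes with the midpoint of its two class means. For fixed $\varepsilon>0$, the error of this test tends to 0 as $n\to\infty$. On the second set it outputs $z$, and on the third it outputs 1.

Up to arbitrarily small terms, its clean error is $w_2(1-p)+w_3/2$. When the seed is unexposed, it is correct against every attacker in two disjoint cases:

- the seed is in the second set, $z=y$, and $z$ is unexposed;
- the seed is in the third set and $y=1$.

Up to arbitrarily small terms, these have total probability $w_2\,p(1-v_d)+w_3/2$. Now (5) gives the claim.

**Part (c).** By the definition of $C$ and closure under pinning, there are $\nu\in\mathcal F$, an attribute $i$ and values $a,a'$ with

$$c:=W(\nu^{x_i=a},\nu^{x_i=a'})>2K'/b.$$

Kantorovich duality states that $W(\nu_1,\nu_2)=\max_{\mathrm{Lip}(\psi)\le1}(\mathbb E_{\nu_1}\psi-\mathbb E_{\nu_2}\psi)$. Take a maximizer $\psi$ for our pair. One of its two conditional means is at distance at least $c/2$ from $\mathbb E_\nu\psi$. After exchanging $a,a'$ and negating $\psi$ if necessary, we have $\mathbb E_\nu[\psi\mid x_i=a]-\mathbb E_\nu\psi\ge c/2$. Since $\nu(x_i=a)\ge b$,

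$$\mathrm{Cov}_\nu(\mathbf 1_{x_i=a},\psi)\ge bc/2.$$

Let $\nu_y\propto e^{(2y-1)\varepsilon\psi}\nu$ and $\pi_y=\nu_y(x_i=a)$. Differentiating at $\varepsilon=0$ shows that, for all small $\varepsilon>0$,

$$\pi_1-\pi_0=2\varepsilon\,\mathrm{Cov}_\nu(\mathbf 1_{x_i=a},\psi)+O(\varepsilon^2)>2K'\varepsilon=2q.$$

The laws $P_y=\nu_y^{\otimes n}$ form an $\varepsilon$-instance over $\mathcal F$. Predict 1 exactly when the fraction of copies with $x_i=a$ exceeds $(\pi_0+\pi_1)/2$. As $n\to\infty$, the clean fraction tends in probability to $\pi_y$. An attacker moves it by at most the fraction of exposed copies of $i$, which tends in probability to $q<(\pi_1-\pi_0)/2$. Hence $\mathrm{acc}\to1$ and $\mathrm{acc}_{\rm poi}\to1$. □

## B PROOF OF THEOREM 2

For $U\subseteq V$, write $E_Uf=\mathbb E_\mu[f\mid x_{V\setminus U}]$, and let $E_i=E_{\{i\}}$. The factorization of $\mu$ gives the *Markov property*: the law of $x_U$ given $x_{V\setminus U}$ depends only on the neighbors of $U$, and it is a product over the connected components of $G[U]$.

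**Lemma 2 (splitting):** *Every $\psi:\Omega\to\mathbb R$ can be written as $\psi-\mathbb E_\mu\psi=\sum_{i\in V}g_i$, with $E_ig_i=0$ and $\|g_i\|_\infty\le K_1\,\mathrm{Lip}(\psi)$.*

**Proof:** By scaling, assume $\mathrm{Lip}(\psi)\le1$.

*(1) Thinning.* Given $U$, form $U'$ by deleting each element independently with probability $1/(2C)$. Let $T=\mathbb E_{U'}E_{U'}$, and fix $i\in U$.

If $i\in U'$, then $E_{U'}f$ does not depend on $x_i$. If $i\notin U'$, two pinnings of $V\setminus U'$ that differ only at $i$ have a coupling with at most $C$ expected disagreements, all inside $U$. Hence

$$\mathrm{Lip}_U(Tf)\le\frac1{2C}\cdot C\cdot\mathrm{Lip}_U(f)=\tfrac12\mathrm{Lip}_U(f).$$

Since $E_UT=E_U$, the function $T^n(f-E_Uf)$ has zero $E_U$-mean. Its sup norm is therefore at most $|U|\,2^{-n}\mathrm{Lip}_U(f)$. So $f^*=\sum_{n\ge0}T^n(f-E_Uf)$ converges, and

$$\mathrm{Lip}_U(f^*)\le2\,\mathrm{Lip}_U(f),\qquad f-E_Uf=(I-T)f^*=\mathbb E_{U'}[f^*-E_{U'}f^*].$$

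Start from $(V,\psi)$ and apply the step $(U,f)\mapsto(U',f^*)$ a total of $m$ times. This gives a random pair $(U,f)$ with

$$\psi-\mathbb E_\mu\psi=\mathbb E[f-E_Uf],\qquad\mathrm{Lip}_U(f)\le2^m. \tag{6}$$

The set $U$ contains each attribute independently with probability $\theta=(1-\frac1{2C})^m\le b/(2\Delta^2)$.

*(2) Components.* Fix $(U,f)$, and let $D_1,\dots,D_n$ be the components of $G[U]$. Put $f_j=E_{D_1\cup\dots\cup D_{j-1}}f$. By the Markov property, $f_{j+1}=E_{D_j}f_j$. Also, the conditional law that defines $f_j$ does not depend on $x_{D_j}$, so $\mathrm{Lip}_{D_j}(f_j)\le2^m$. Telescoping gives

$$f-E_Uf=\sum_j\xi_j,\qquad \xi_j=f_j-E_{D_j}f_j.$$

*(3) One component.* Fix a component $D=\{i_1,\dots,i_d\}$ and its function $\xi$. Write $\mathrm{osc}$ for the largest difference between values at two points that agree outside $D$. Then $E_D\xi=0$ and $\mathrm{osc}(\xi)\le2^md$.

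Let $\Pi_0=I$ and $\Pi_t=E_{i_t}\Pi_{t-1}$. With $x_{V\setminus D}$ fixed, $\Pi_d$ is a Markov kernel that resamples each attribute of $D$ once. All its entries are at least $b^d$, so it multiplies $\mathrm{osc}$ by at most $1-b^d$. Moreover $E_D\Pi_d=E_D$. Thus $\zeta=\sum_{n\ge0}\Pi_d^{\,n}\xi$ converges, $\mathrm{osc}(\zeta)\le2^md\,b^{-d}$, and

$$\xi=(I-\Pi_d)\zeta=\sum_{t=1}^d(I-E_{i_t})\Pi_{t-1}\zeta.$$

Assign the $t$-th term to $i_t$. It has zero $E_{i_t}$-mean and sup norm at most $\mathrm{osc}(\zeta)$. Assign 0 to attributes outside $U$.

*(4) Averaging.* Let $g_i$ be the expectation over $(U,f)$ of the term assigned to $i$. Then $E_ig_i=0$, and $\sum_ig_i=\psi-\mathbb E_\mu\psi$ by (6).

A connected set of size $d$ that contains $i$ is the vertex set of a walk of length $2(d-1)$ from $i$, obtained by traversing a spanning tree. So there are at most $\Delta^{2d}$ such sets. Each lies in $U$ with probability $\theta^d$. Therefore

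$$\|g_i\|_\infty\le2^m\sum_{d\ge1}d\,(\Delta^2\theta/b)^d\le2^m\sum_{d\ge1}d\,2^{-d}=K_1.\qquad\square$$

**Lemma 3 (conditioning a tilt):** *Let $h>0$ with $\mathrm{Lip}(\ln h)\le\varepsilon\le1/(16N^2)$. Put $H(\tau)=\mathbb E_{\mu^\tau}h$ and $\Lambda=4N\varepsilon$. If two pinnings $\tau,\tau'$ of a set $R$ differ in one attribute $v$, then $H(\tau)\le e^\Lambda H(\tau')$.*

**Proof:** We first record a consequence of the Markov property.

$(*)$ If a pinned attribute has all its neighbors pinned, changing it leaves the law of the free attributes unchanged. So $\ln H$ changes by at most $\varepsilon$.

We use induction on $|V\setminus R|$. Take a coupling $(X,X')$ of $\mu^\tau$ and $\mu^{\tau'}$ with at most $C$ expected disagreements. For some $\rho\in\{1,\dots,\lceil4C\rceil\}$, the number $Z$ of disagreements at graph distance exactly $\rho$ from $v$ has $\mathbb EZ\le1/4$. Let $B$ be the ball of radius $\rho$ about $v$. Then $|B|\le N$.

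If $B\subseteq R$, then $(*)$ proves the claim. This includes the base case $R=V$.

Otherwise the induction hypothesis applies to pinnings of $R\cup B$. Let $\sigma,\sigma'$ be the restrictions of $X,X'$ to $R\cup B$. Then $H(\tau)=\mathbb EH(\sigma)$ and $H(\tau')=\mathbb EH(\sigma')$.

The pinnings $\sigma$ and $\sigma'$ differ only inside $B$. Change one into the other an attribute at a time. Use $(*)$ at distance less than $\rho$ from $v$, and the induction hypothesis at distance $\rho$. This gives

$$H(\sigma)\le e^{Y}H(\sigma'),\qquad Y=N\varepsilon+\Lambda Z.$$

Here $Y\le N(\varepsilon+\Lambda)$ and $\mathbb EY\le N\varepsilon+\Lambda/4=\Lambda/2$.

Any two extensions of $\tau'$ to $R\cup B$ differ in at most $N$ attributes, and $H(\tau')$ is an average of $H$ over these extensions. The induction hypothesis therefore also gives $H(\sigma')\le e^{N\Lambda}H(\tau')$. Using $e^Y-1\le Ye^Y$, we obtain

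$$H(\tau)-H(\tau')\le\mathbb E\big[H(\sigma')\,Ye^Y\big]\le H(\tau')\,e^{2N\Lambda+N\varepsilon}\,\frac\Lambda2.$$

Finally, $2N\Lambda+N\varepsilon\le9N^2\varepsilon\le9/16<\ln2$. Hence $H(\tau)\le(1+\Lambda)H(\tau')\le e^\Lambda H(\tau')$. □

**Lemma 4 (realizing a path):** *Let $h_t$, $t\in[0,1]$, be positive probability densities with respect to $\mu$. Suppose that $\partial_th_t=\sum_iA_{i,t}$, where $A_{i,t}$ is continuous in $t$, $E_iA_{i,t}=0$ and $|A_{i,t}|\le r\,h_t$ pointwise. Then there is a process $X_t\sim h_t\mu$ in which attribute $i$ changes only when its Poisson clock of rate $r$ rings. The clocks are independent of each other and of $X_0$.*

**Proof:** Let $A^+$ and $A^-$ be the positive and negative parts of $A_{i,t}$. Consider a *line*, that is, a set of points obtained by fixing all attributes except $i$. On each line, $\sum\mu A^+=\sum\mu A^-$, because $E_iA_{i,t}=0$.

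When clock $i$ rings at time $t$ in state $x$, jump with probability $A^-(x)/(r\,h_t(x))\le1$. Choose the destination $x'$ on the line through $x$ with probability proportional to $\mu(x')A^+(x')$. This is well defined whenever the jump probability is positive.

Under the law $h_t\mu$, clock $i$ moves mass out of $x$ at rate $\mu(x)A^-(x)$ and into $x$ at rate $\mu(x)A^+(x)$. The net inflow over all clocks is $\mu(x)\sum_iA_{i,t}(x)=\partial_t(h_t\mu)(x)$. So $h_t\mu$ solves the forward equation of the process. This is a finite linear system with bounded coefficients, and its solution is unique. Thus $X_0\sim h_0\mu$ implies $X_t\sim h_t\mu$. □

**Proof of Theorem 2:** The case $\varepsilon=0$ is trivial. If $K\varepsilon\ge1$, all attributes are exposed and the attacker redraws them. So assume $0<K\varepsilon<1$. Then Lemma 3 applies, and $\Lambda\le1/4$.

Fix $y$, let $h=P_y/\mu$, and define $H$ as in Lemma 3. Put

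$$h_t(x)=\sum_{R\subseteq V}t^{|R|}(1-t)^{k-|R|}\,H(x_R).$$

These are positive densities, with $h_0=1$ and $h_1=h$. For $R\ne V$, write $w_t(R)=t^{|R|}(1-t)^{k-1-|R|}$. Differentiating in the inclusion probability of each attribute in turn gives

$$\partial_th_t=\sum_{v}\sum_{R\not\ni v}w_t(R)\big(H(x_{R\cup v})-H(x_R)\big)=\sum_{R\ne V}w_t(R)\,H(x_R)\,\psi_R(x),$$

where

$$\psi_R(x)=\sum_{v\notin R}\Big(\frac{H(x_{R\cup v})}{H(x_R)}-1\Big).$$

Fix $x_R$. The summand for $v$ depends only on $x_v$ and has mean zero under $\mu^{x_R}$. As $x_v$ varies, the minimum of $H(x_{R\cup v})$ is at most $H(x_R)$. By Lemma 3, its maximum is at most $e^\Lambda$ times its minimum. Hence

$$\mathrm{Lip}_{V\setminus R}(\psi_R)\le e^\Lambda-1\le2\Lambda.$$

Apply Lemma 2 to each pinned field $\mu^{x_R}$, which satisfies the same hypotheses as $\mu$. We get $\psi_R=\sum_{i\notin R}g_{R,i}$, with $E_ig_{R,i}=0$ and $|g_{R,i}|\le2\Lambda K_1$. Set

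$$A_{i,t}(x)=\sum_{R\not\ni i}w_t(R)\,H(x_R)\,g_{R,i}(x).$$

Then $\partial_th_t=\sum_iA_{i,t}$. Also $E_iA_{i,t}=0$, because $H(x_R)$ does not depend on $x_i$ when $i\notin R$.

To bound $A_{i,t}$, pair $R$ with $R\cup i$ in the definition of $h_t$ and use Lemma 3:

$$h_t(x)=\sum_{R\not\ni i}w_t(R)\big[(1-t)H(x_R)+tH(x_{R\cup i})\big]\ge e^{-\Lambda}\sum_{R\not\ni i}w_t(R)H(x_R).$$

It follows that $|A_{i,t}|\le2\Lambda K_1e^\Lambda h_t\le r\,h_t$, with $r=16NK_1\varepsilon$.

So Lemma 4 applies to this path from $\mu$ to $P_y$. It also applies to the reversed path, with $-A_{i,1-t}$ in place of $A_{i,t}$. Run the process from $P_y$ to $\mu$ during $[0,1]$, and then from $\mu$ to $P_{1-y}$ during $[1,2]$.

Let $S$ be the set of attributes whose clock rings in $[0,2]$. It is independent of $X_0$, and it contains each attribute independently with probability

$$1-e^{-2r}\le32NK_1\varepsilon\le K\varepsilon.$$

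Moreover $X_2=X_0$ outside $S$, and $X_2\sim P_{1-y}$. The conditional law of $X_2$ given $(X_0,S)$ is the required randomized map. □

## C PROOF OF THEOREM 3

**Part (a).** Put $\vartheta=\tanh\beta$.

*Upper bound.* Suppose $(\Delta-1)\vartheta<1$, and let $M=1/(1-(\Delta-1)\vartheta)$. Consider any Ising model with degrees at most $\Delta$, $|J_{ij}|\le\beta$ and arbitrary external fields $\omega$. We show by induction on $|V|$ that every vertex $v$ of degree $d$ satisfies

$$W(\mu^{x_v=1},\mu^{x_v=-1})\le1+d\,\vartheta M.$$

This is clear if $d=0$. Otherwise, the two conditional laws are Ising models on $G-v$ whose external fields differ by $2J_{uv}$ at each neighbor $u$ of $v$. Change these fields one at a time.

Two consecutive models have the same conditional laws given $x_u$, and their log-odds for $x_u$ differ by $4|J_{uv}|$. Their marginals at $u$ therefore differ in total variation by at most $\tanh|J_{uv}|\le\vartheta$. Couple $x_u$ optimally. On agreement, use identical samples. On disagreement, use the induction hypothesis at $u$, which has degree at most $\Delta-1$ in $G-v$.

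Each of the $d$ changes costs at most $\vartheta(1+(\Delta-1)\vartheta M)=\vartheta M$. The triangle inequality, with 1 added for $v$ itself, completes the induction. Pinned models are Ising models on subgraphs, so $C(\mathcal I)\le1+\Delta\vartheta M=(1+\vartheta)M$.

*Lower bound.* Take the ball of radius $n$ about a vertex $v$ of the $\Delta$-regular tree, with $J_{ij}=\beta$ and $\omega=0$. The edge products $x_ix_j$ are independent of each other and of $x_v$, and each has mean $\vartheta$. Hence $\mathbb E[x_u\mid x_v]=\vartheta^{\mathrm{dist}(u,v)}x_v$. Testing against the 1-Lipschitz function $\frac12\sum_ux_u$ gives

$$C(\mathcal I)\ge1+\sum_{\ell=1}^n\Delta(\Delta-1)^{\ell-1}\vartheta^\ell.$$

As $n\to\infty$, this tends to $1+\Delta\vartheta M$ if $(\Delta-1)\vartheta<1$, and to infinity otherwise.

**Part (b).**

*Sufficiency.* Number the attributes $1,\dots,k$. Fix $y$, let $h=P_y/\mu$, and put $H_i=\mathbb E_\mu[h\mid x_1,\dots,x_i]$. Then $H_0\mu=\mu$ and $H_k\mu=P_y$.

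Since $\mu$ is a product, changing $x_i$ changes $H_i$ by a factor of at most $e^{\varepsilon_i}$, and $H_{i-1}$ is the $\mu_i$-average of $H_i$ over $x_i$. So $H_{i-1}\mu$ and $H_i\mu$ give the same law to $x_{V\setminus i}$. Their conditional laws of $x_i$ are pointwise within a factor $e^{\varepsilon_i}$ of each other.

Call these conditional laws $\alpha$ and $\alpha'$, in either order. Then

$$\alpha'=e^{-\varepsilon_i}\alpha+(1-e^{-\varepsilon_i})\,\alpha''$$

for some distribution $\alpha''$. To turn $\alpha$ into $\alpha'$, toss a fresh coin with heads probability $1-e^{-\varepsilon_i}$, and on heads redraw $x_i$ from $\alpha''$.

Use these steps to pass from $P_y$ to $\mu$, and then from $\mu$ to $P_{1-y}$. Attribute $i$ can change only if one of its two coins shows heads. These events have probability $1-e^{-2\varepsilon_i}$ and are independent of each other and of the input. Thus each class can be forged into the other, and Lemma 1 gives the bound.

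*Sharpness.* Take independent $\{0,1\}$-valued attributes with $\mu_i(1)=\pi$, and let $\varphi_y=(2y-1)\,\varepsilon\sum_ix_i$. Put $\pi_y=P_y(x_i=1)$. As $\pi\to0$, the ratio $\pi_1/\pi_0$ tends to $e^{2\varepsilon}$. If $q<1-e^{-2\varepsilon}$, we can therefore choose $\pi$ and $c$ with $\pi_0<c<(1-q)\pi_1$.

Predict 1 exactly when the fraction of ones exceeds $c$. As $k\to\infty$, the clean error $\eta$ tends to 0, and so $F(\eta)\to0$. In class 1, the unexposed ones alone make up a fraction of the attributes that tends in probability to $(1-q)\pi_1>c$. Hence $\liminf\mathrm{acc}_{\rm poi}\ge1/2$, and the bound fails for large $k$. □
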